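\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\KL}{\mathbf{KL}}
\newcommand{\pen}{\mathbf{pen}}
\newcommand{\crit}{\mathbf{crit}}
\newcommand{\bias}{\mathbf{bias}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A Counting Proof of the Oracle Inequality for Clustering
Different-sized Categorical Data Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the Kullback-Leibler oracle inequality
of Derman and Le Pennec for clustering categorical vectors by penalized mixture
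likelihood. Once the cluster labels are fixed, the least favorable parameter
depends on the data only through a table of counts. A sum over the possible
tables then replaces all empirical process theory, and the model is never
approximated. The penalty constant is explicit and linear in $\tau_n$, where
$e^{-\tau_n}$ is the lower bound on the model probabilities. The original
statement omits the dependence on $\tau_n$, as well as a factor in front of the
optimization error. Both are present in the original proof, and we show by
counterexamples that both are necessary.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose that $L$ documents of unequal lengths, written with a dictionary of $B$
words, have to be grouped by topic. One can fit mixtures of multinomials, choose
the number of components by penalized likelihood, and send each document to its
most probable component. \citet{DL} bound the Kullback-Leibler risk of this
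procedure by the best trade-off between approximation error and penalty, up to
a factor arbitrarily close to one. They make no assumption on the true word
distributions. The earlier bound of \citet{BT} concerns identically distributed
vectors and the weaker Hellinger loss.

The argument of Derman and Le Pennec, which is the only proof of their theorem
known to us, follows \citet{Mas} and \citet{CL}. It combines bracketing entropy
estimates, a maximal inequality obtained by chaining, a peeling lemma,
Bernstein's inequality and a fixed point equation for the model complexity.

A lighter method comes from information theory \citep{BC,Li,Zha}: bound an
exponential moment for each candidate density, sum over the candidates, and
apply Jensen's inequality. \citet{BK} give a concise account. In its basic
form, this method controls a R\'enyi divergence and needs a countable model.
\citet{BHLL} and \citet{CB} reach continuous models by comparing each parameter
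with the points of a countable set, typically a lattice. They must then
estimate the resulting changes in the likelihood and in the loss, and tune the
mesh. We show that for the present problem this work can be skipped as well.

\subsection{Results}

We prove the model selection theorem of \citet{DL} for their estimator and
their penalty shape, for all true distributions and for every leading constant
$C_1>1$. Their single model bound is a special case. The whole proof is in
Sections~\ref{prelim}--\ref{mainproof}, and the only probabilistic inequality
it quotes is Jensen's.

The simplification is Lemma~\ref{tables}. For fixed labels, the random function
to be controlled attains its maximum \emph{exactly} on a deterministic finite
set, with one point for each cluster-by-category table of counts. This set
depends on the unknown distributions, which is harmless because the estimator
does not use it. In the language of \citet{BHLL}, it is a cover without
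distortion.

The other ideas are borrowed. Counting tables is the method of types
\citep{Csi}, which \citet{ST} use in generalization bounds for co-clustering.
The summation step is that of Barron, Cover and Li. Lemma~\ref{moment} is a form
of the classical comparison between Kullback-Leibler and Hellinger-type
divergences for bounded likelihood ratios \citep{BM,YB,GM}. The comparison of a
mixture with one of its terms is taken from \citet{DL}. All of these are proved
here in the form needed.

The theorem is false if its printed statement is read literally. Its constants
are said to depend on $C_1$ only, whereas the penalty constant must grow at
least linearly with $\tau_n$. The coefficient of the optimization error must
also exceed one. We prove the theorem with these two corrections, which is the
form that the original proof supports. Section~\ref{constants} shows that
neither can be avoided.

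\section{Model Selection Criterion}

\subsection{Framework and notations}

The data are independent variables $X_l^i$, for $1\le l\le L$ and
$1\le i\le n_l$, with values in $\{1,\dots,B\}$, where $B\ge2$. The entries of
the vector $X_l=(X_l^1,\dots,X_l^{n_l})$ share an arbitrary unknown density
$s_l$ with respect to the counting measure. We write $n=\sum_l n_l$ and
\[
\KL(s,g)=\sum_{b:\,s(b)>0}s(b)\log\frac{s(b)}{g(b)}.
\]
As in \citet{DL}, only the candidate densities are restricted.

\begin{assumption}[Model structure]\label{structure}
Mixture components are taken in the set $\F$ of all probability densities $g$
on $\{1,\dots,B\}$ with $\min_b g(b)\ge e^{-\tau_n}$.
\end{assumption}

Here $\tau_n\ge\log B$, so that the compact set $\F$ is not empty. The usual
choice is $\tau_n=\log n$. A mixture with $K$ components has a parameter
$(\pi,f)\in\Theta_K=\mathbb{S}_{K-1}\times\F^K$, where $\mathbb{S}_{K-1}$ is the
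simplex of weights. We set $D_K=KB$. A labeling is an element
$\bk=(k_1,\dots,k_L)$ of $\{1,\dots,K\}^L$, and the approximation error with
$K$ clusters is
\[
\bias(K)=\min_{f\in\F^K}\ \min_{\bk\in\{1,\dots,K\}^L}\
\sum_{l=1}^L\frac{n_l}{n}\KL(s_l,f_{k_l}).
\]

\subsection{Maximum likelihood estimation}

The contrast is the negative log-likelihood of the mixture,
\[
\gamma_n(\pi,f)=-\sum_{l=1}^L\log\Big(\sum_{k=1}^K\pi_k
\prod_{i=1}^{n_l}f_k(X_l^i)\Big).
\]
For $\eta\ge0$, an $\eta$-minimizer of a function is a point where it exceeds
its infimum by at most $\eta$. Given an $\eta$-minimizer $(\wh\pi,\wh f)$ of
$\gamma_n$ on $\Theta_K$, the vector $X_l$ receives a maximum a posteriori label
\begin{equation}\label{map}
\wh k_l\in\argmax_{1\le k\le K}\ \wh\pi_k\prod_{i=1}^{n_l}\wh f_k(X_l^i),
\end{equation}
and $s_l$ is estimated by $\wh g_l=\wh f_{\wh k_l}$. Ties are broken in any
way. The sample space is finite, so no question of measurability arises.

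\subsection{Single model risk bound}

The next two theorems are numbered as in \citet{DL}. For $C_1>1$, let
\[
\lambda_0=\frac{C_1}{C_1-1}\,(2+\tau_n).
\]
We also recall their quantity
$\mu_n=2\big(\sqrt{\log(2\tau_n)}+\sqrt{\pi}\big)^2+1+\log n$, in which $\pi$ is
the usual constant. It satisfies $\mu_n\ge\log(n+1)+\log2$.

\begin{theorem}\label{single}
Under Assumption~\ref{structure}, fix $K$ and let $(\wh\pi,\wh f)$ be an
$\eta$-minimizer of $\gamma_n$ on $\Theta_K$, with labels \eqref{map}. For all
$C_1>1$ and all $s_1,\dots,s_L$,
\[
E\Big[\sum_{l=1}^L\frac{n_l}{n}\KL(s_l,\wh f_{\wh k_l})\Big]
\le C_1\Big\{\bias(K)+\lambda_0\frac{L\log K+\mu_nD_K}{n}+\frac{\eta}{n}\Big\}.
\]
\end{theorem}

\subsection{Model selection theorem}

The number of clusters is now chosen in a nonempty finite set $\mathcal K$ of
positive integers, by means of a deterministic penalty and the criterion
\[
\crit(K)=\min_{\Theta_K}\gamma_n+\pen(K).
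\]
The three terms of the following complexity pay for a table of counts, a
labeling and a value of $K$:
\[
\Delta(K)=D_K\log(n+1)+L\log K+K\log2.
\]

\begin{theorem}\label{main}
Under Assumption~\ref{structure}, let $C_1>1$ and suppose that
$\pen(K)\ge\lambda_0\Delta(K)$ on $\mathcal K$. Let $\wh K$ be an
$\eta'$-minimizer of $\crit$ on $\mathcal K$, and let $(\wh\pi,\wh f)$ be an
$\eta$-minimizer of $\gamma_n$ on $\Theta_{\wh K}$, with labels \eqref{map}. For
all $s_1,\dots,s_L$,
\[
E\Big[\sum_{l=1}^L\frac{n_l}{n}\KL(s_l,\wh f_{\wh k_l})\Big]
\le C_1\min_{K\in\mathcal K}\Big\{\bias(K)+\frac{\pen(K)}{n}\Big\}
+C_1\frac{\eta+\eta'}{n}.
\]
\end{theorem}

The setting of \citet{DL} is $\mathcal K=\{1,\dots,L\}$, $\eta'=\eta$ and
\begin{equation}\label{DLpen}
\pen(K)=\lambda_0'\,(\mu_nD_K+L\log K+K\log2).
\end{equation}
It is covered for every $\lambda_0'\ge\lambda_0$. The minimum may then be taken
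over all $K\ge1$, because this penalty increases with $K$ and
$\bias(K)=\bias(L)$ for $K\ge L$.

\section{Sharpness of the Constants}\label{constants}

The results of this section are not used in the proof of Theorem~\ref{main}.

\subsection{Two necessary corrections}

The inequality printed in \citet{DL} for the penalty \eqref{DLpen} is
\begin{equation}\label{printed}
E\Big[\sum_{l=1}^L\frac{n_l}{n}\KL(s_l,\wh f_{\wh k_l})\Big]
\le C_1\inf_K\Big\{\bias(K)+\frac{\pen(K)}{n}\Big\}+\frac{C_2+\eta}{n}.
\end{equation}
Theorem~\ref{main} gives it with $\lambda_0'=\lambda_0$ and
$C_2=(2C_1-1)\eta$. Thus $C_2=0$ suffices for exact minimizers, and $C_2=2C_1$
suffices for all $\eta\le1$.

The printed statement claims that $\lambda_0'$ and $C_2$ depend on $C_1$ alone.
In the original proof, however, both come from a constant $\kappa_0$ that is
defined through $\tau_n$ and is of order $\tau_n^3$ for large $\tau_n$. In the
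same proof, the factor $C_1$ multiplies $\eta+\eta'$ until it is dropped in the
last display. No other proof can remove these two features.

\begin{proposition}\label{lower}
Let $B=2$ and $\tau_n=\log n$, and fix $C_1>1$. The numbers
$\lambda_0',C_2\ge0$ may depend on $n$.
\begin{enumerate}
\item[(i)] There is a sequence of problems with $L\to\infty$ for which
\eqref{printed}, applied to exact minimizers with $C_2+\eta=O(L)$, forces
$\lambda_0'\ge(1-o(1))\,\tau_n/(2C_1\log3)$.
\item[(ii)] There is a sequence of problems with $L=1$ and $n\to\infty$, and of
$\eta$-minimizers with $\eta=2n$, for which \eqref{printed} eventually fails if
$\lambda_0'\log n+C_2=o(\sqrt n)$.
\end{enumerate}
\end{proposition}

By (i), the linear order of $\lambda_0$ in $\tau_n$ is optimal.

\subsection{The dimension term}

The obstruction in (i) comes from the labels. A few more lines show that the
dimension term can be made smaller.

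\begin{proposition}\label{nolog}
Theorem~\ref{main} remains true if its condition on the penalty is replaced by
\[
\pen(K)\ge\frac{C_1}{C_1-1}\,(3+2\tau_n)\,(D_K\log8+L\log K+K\log2).
\]
\end{proposition}

For $\tau_n\le\log n$ we have $3+2\tau_n\le2\mu_n$, so one may take
\[
\pen(K)=\frac{C_1}{C_1-1}\big\{6\mu_nD_K+(3+2\tau_n)L\log K\big\}.
\]
In this range the coefficient of $\mu_nD_K$ does depend on $C_1$ alone, as
originally claimed.

\section{Discussion}

The proof uses the lower bound on the densities once, to obtain
$\log(s_l/g_l)\le\tau_n$. It also uses the categorical structure once, to reduce
the data to a table. The shape of $\F$ plays no role, and any nonempty closed
subset would do. For instance, \citet{DL} also consider densities that are
constant beyond the first $B'$ categories. Pooling the other categories leaves
a table with $K(B'+1)$ cells, and the same proof selects $(K,B')$ with this
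dimension once $B'\log2$ is added to $\Delta$. Counting does not extend to
general density models. In particular, we do not reprove the abstract
bracketing theorems that serve as intermediate steps in \citet{DL}.

\appendix
\section{Supplementary material}

\subsection{Preliminary}\label{prelim}

For $g=(g_1,\dots,g_L)\in\F^L$, define the total loss and its empirical version,
\[
R(g)=\sum_l n_l\KL(s_l,g_l),\qquad
\wh R(g)=\sum_{l,i}\log\frac{s_l(X_l^i)}{g_l(X_l^i)},
\]
so that $E\wh R(g)=R(g)$. We write $f_{\bk}=(f_{k_1},\dots,f_{k_L})$ and
$S=\sum_{l,i}\log s_l(X_l^i)$, which is almost surely finite. For a number
$t\in(0,1]$ to be chosen later, let
\[
a=1-t(1+\tau_n),\qquad Z(g)=aR(g)-\wh R(g).
\]

\begin{lemma}\label{moment}
For every fixed $g\in\F^L$, we have $E\,e^{tZ(g)}\le1$.
\end{lemma}

\begin{proof}
For $y\le\tau_n$ we have $|1-e^{-ty}|\le t(1+\tau_n)|1-e^{-y}|$. If $y\le0$,
this follows from the convexity of the exponential. If $y\ge0$, it follows from
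$1-e^{-ty}\le ty$ and $1-e^{-y}\ge y/(1+y)$. Integrating between $0$ and $y$
shows that $\psi(y)=e^{-y}-1+y\ge0$ satisfies
\[
\psi(ty)\le t^2(1+\tau_n)\,\psi(y),\qquad y\le\tau_n.
\]
Let $Y=\log\big(s_l(X_l^i)/g_l(X_l^i)\big)$. Then $Y\le\tau_n$ by
Assumption~\ref{structure}, and $Ee^{-Y}\le\sum_b g_l(b)=1$. Hence
$E\psi(Y)\le EY$ and
\begin{equation}\label{psi}
E\psi(tY)\le t^2(1+\tau_n)\,EY.
\end{equation}
It follows that
\[
Ee^{-tY}=1-tEY+E\psi(tY)\le1-ta\,EY\le e^{-ta\,\KL(s_l,g_l)}.
\]
Multiplying over the independent observations gives the lemma.
\end{proof}

\subsection{Counting tables}

\begin{lemma}\label{tables}
For every $K$ and every fixed labeling $\bk\in\{1,\dots,K\}^L$,
\[
E\max_{f\in\F^K}e^{tZ(f_{\bk})}\le(n+1)^{D_K}.
\]
\end{lemma}

\begin{proof}
Let $N_{kb}$ be the number of pairs $(l,i)$ with $k_l=k$ and $X_l^i=b$. Then
\[
Z(f_{\bk})=\Big\{aR(f_{\bk})+\sum_{k,b}N_{kb}\log f_k(b)\Big\}-S,
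\]
and $S$ does not involve $f$. For each table $\nu\in\{0,\dots,n\}^{K\times B}$,
choose a point $f^\nu$ of the compact set $\F^K$ that maximizes the expression in
braces when $N=\nu$. These points are deterministic, and
\[
\max_{f\in\F^K}e^{tZ(f_{\bk})}=e^{tZ(f^N_{\bk})}\le\sum_\nu e^{tZ(f^\nu_{\bk})}.
\]
By Lemma~\ref{moment}, each of the $(n+1)^{KB}$ terms has expectation at most
one.
\end{proof}

\subsection{Proofs of Theorems \ref{single} and \ref{main}}\label{mainproof}

Theorem~\ref{single} is the case $\mathcal K=\{K\}$, $\eta'=0$ and
$\pen(K)=\lambda_0(L\log K+\mu_nD_K)$ of Theorem~\ref{main}. To prove the
latter, take $t=1/(\lambda_0-1)\in(0,1)$. The definition of $\lambda_0$ gives
$a=(1+t)/C_1$.

Sum the bound of Lemma~\ref{tables} over $K$ and over the $K^L$ labelings:
\[
E\,e^{tZ(\wh g)-\Delta(\wh K)}
\le\sum_{K\in\mathcal K}e^{-\Delta(K)}K^L(n+1)^{D_K}
=\sum_{K\in\mathcal K}2^{-K}\le1.
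\]
By Jensen's inequality, $EZ(\wh g)\le E\Delta(\wh K)/t$. Since
$\Delta(K)/t=(\lambda_0-1)\Delta(K)\le\pen(K)-L\log K$, this yields
\begin{equation}\label{jensen}
a\,ER(\wh g)\le E\big[\wh R(\wh g)-L\log\wh K+\pen(\wh K)\big].
\end{equation}

Now fix $K\in\mathcal K$, $f\in\F^K$ and a labeling $\bk$, and let
$u=(1/K,\dots,1/K)$. By \eqref{map}, the fitted mixture gives $X_l$ a
probability at most $\wh K\prod_i\wh g_l(X_l^i)$. The mixture $(u,f)$ gives it
a probability at least $K^{-1}\prod_if_{k_l}(X_l^i)$. These two facts give the
first and last inequalities below, and the definition of the estimator gives
the middle one:
\begin{align*}
\wh R(\wh g)-L\log\wh K+\pen(\wh K)
&\le S+\gamma_n(\wh\pi,\wh f)+\pen(\wh K)\\
&\le S+\gamma_n(u,f)+\pen(K)+\eta+\eta'\\
&\le\wh R(f_{\bk})+L\log K+\pen(K)+\eta+\eta'.
\end{align*}
Insert this in \eqref{jensen} and use $L\log K\le t\,\pen(K)$:
\[
\frac{1+t}{C_1}\,ER(\wh g)\le R(f_{\bk})+(1+t)\pen(K)+\eta+\eta'.
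\]
Hence $ER(\wh g)\le C_1\{R(f_{\bk})+\pen(K)+\eta+\eta'\}$. Dividing by $n$ and
minimizing over $K$, $f$ and $\bk$ proves Theorem~\ref{main}. \qed

\subsection{Proof of Proposition \ref{lower}}

(i) Let $L\ge3$ and $m=L^2$. Take two long vectors, with $n_1=n_2=m$,
$s_1=(1,0)$ and $s_2=(0,1)$. Take also $L-2$ short vectors, with $n_l=1$ and
$s_l=(1/2,1/2)$. Thus $n=2L^2+L-2$. Write $p_k=f_k(1)\in[1/n,1-1/n]$ and
$\bar p=\sum_k\pi_kp_k$. If $J$ short vectors show the first category, the
likelihood is
\[
\Big(\sum_k\pi_kp_k^m\Big)\Big(\sum_k\pi_k(1-p_k)^m\Big)\,
\bar p^{\,J}(1-\bar p)^{L-2-J}.
\]

Suppose that $\wh K\ge2$. Split the weight of each $p_k$ between the endpoints
$1/n$ and $1-1/n$, keeping its mean. This produces a mixture with two
components, which belongs to the model and has the same $\bar p$. By strict
convexity, its likelihood is strictly larger unless every $p_k$ of positive
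weight was already an endpoint. An exact maximizer therefore puts all its weight
on the endpoints, and \eqref{map} never selects a component of weight zero. Each
short vector then has loss at least $\frac12\log(n/4)$, so that
\begin{equation}\label{loss}
R(\wh g)\ge\frac{L-2}{2}\log\frac n4=(1-o(1))\,\frac{L\tau_n}{2}.
\end{equation}
If $\wh K=1$, the long vectors alone contribute
$-m\log(\wh p_1(1-\wh p_1))\ge L^2\log4$, and \eqref{loss} holds again.

On the other hand, the choice $(p_1,p_2,p_3)=(1-1/n,\,1/n,\,1/2)$ gives
\[
n\,\bias(3)\le-2m\log(1-1/n)\le\frac{2m}{n-1}\le1.
\]
Moreover $\pen(3)=(1+o(1))\lambda_0'L\log3$, because $\mu_n=O(\log L)$. So
\eqref{printed} implies
\[
(1-o(1))\,\frac{L\tau_n}{2}\le(1+o(1))\,C_1\lambda_0'L\log3+O(L),
\]
which is the claim since $\tau_n\to\infty$.

\medskip\noindent
(ii) Take $L=K=1$, $s_1=(1/2,1/2)$, $\eta=2n$ and $n\ge4e^6$. Let $n/2\pm T$,
with $T\ge0$, be the two observed counts, and let $\wh q$ be the empirical
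distribution. Bounding the Kullback-Leibler divergence by the chi-square
divergence gives, for every $f\in\F$,
\[
\wh R(f)\ge-n\KL(\wh q,s_1)\ge-4T^2/n.
\]
Let $\wh f$ give mass $p\le1/2$ to a category with count $n/2-T$, where $p$ is
defined by
\[
R(\wh f)=-\frac n2\log\big(4p(1-p)\big)=\eta+T-\frac{4T^2}{n}.
\]
The right side lies in $[n,3n]$. Hence $e^{-6}/4\le p\le1/4$ and $\wh f\in\F$.
Furthermore,
\[
\wh R(\wh f)=R(\wh f)-T\log\frac{1-p}{p}\le\eta-\frac{4T^2}{n},
\]
so $\wh f$ is an $\eta$-minimizer of $\gamma_n=\wh R-S$. Its risk is
$ER(\wh f)=\eta+ET-1$, and $ET\sim\sqrt{n/(2\pi)}$. As $\bias(1)=0$,
inequality \eqref{printed} would bound this risk by
$\eta+O(\lambda_0'\log n+C_2)=\eta+o(\sqrt n)$, which is impossible for large
$n$. \qed

\subsection{Proof of Proposition \ref{nolog}}

We spend part of the loss on localization, as in \citet{Zha} and \citet{BK}, and
apply the peeling device \citep{Mas} to each cell of the table separately. For
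identically distributed data, \citet{Agr} has a related moment bound that is
also free of $n$.

Replace $\lambda_0$ by $(3+2\tau_n)C_1/(C_1-1)$, replace $\log(n+1)$ by $\log8$
in $\Delta$, and define $Z$ with $a=1-2t(1+\tau_n)$. For $t=1/(\lambda_0-1)$ we
again have $a=(1+t)/C_1$. Section~\ref{mainproof} therefore applies unchanged
once Lemma~\ref{tables} is proved with the bound $8^{D_K}$.

Fix $K$ and $\bk$. The formula for $\wh R(f_{\bk})$ makes sense for every array
$f$ in the cube $Q=[e^{-\tau_n},1]^{K\times B}$. On $Q$, put
\[
W(f)=t\big(E\wh R(f_{\bk})-\wh R(f_{\bk})\big),\qquad
V(f)=\sum_{k,b}V_{kb}(f_k(b)),
\]
where the functions
\[
V_{kb}(v)=\sum_{l:\,k_l=k,\ s_l(b)>0}n_ls_l(b)\,
\psi\Big(t\log\frac{s_l(b)}{v}\Big)
\]
are continuous and nonnegative. The identity $Ee^{-tY}=1-tEY+E\psi(tY)$, the
bound $1+x\le e^x$ and independence give $Ee^{W(f)}\le e^{V(f)}$ on $Q$. On
$\F^K$, inequality \eqref{psi} gives $V(f)\le t^2(1+\tau_n)R(f_{\bk})$, and so
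$tZ(f_{\bk})\le W(f)-2V(f)$.

For an array $j=(j_{kb})$ of positive integers with sum $|j|$, let
\[
Q_j=\{f\in Q:\ V_{kb}(f_k(b))\le j_{kb}\log2\ \text{ for all }k,b\}.
\]
This is a product of compact subsets of the line, and $W$ is affine in the
variables $\log f_k(b)$. If $Q_j$ is not empty, $W$ thus attains its maximum on
$Q_j$ at a point whose every coordinate is the smallest or the largest allowed.
There are at most $2^{D_K}$ such points, and they are deterministic. Hence
$E\max_{Q_j}e^W\le2^{D_K+|j|}$. Finally, each $f\in Q$ belongs to some $Q_j$
with $V(f)\ge(|j|-D_K)\log2$. Therefore
\[
E\max_{f\in\F^K}e^{tZ(f_{\bk})}
\le\sum_j4^{D_K-|j|}\,2^{D_K+|j|}
=8^{D_K}\sum_j2^{-|j|}=8^{D_K},
\]
as required. \qed

\end{document}
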